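# Below the Regret of Thresholds: How Fixed Design Regret Controls Sequential Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under logarithmic loss, threshold functions have fixed design regret $\log(T+1)$ and linear sequential regret. We ask whether a class with smaller fixed design regret can behave as badly, and show that it cannot. With no assumption on the class, fixed design regret $\log T-\omega(1)$ forces sublinear sequential regret. We then quantify the transition. Fixed design regret $\alpha\log T+O(1)$ with $\alpha<1$ implies sequential regret at most $\frac{\alpha}{1-\alpha}\log T+O(1)$, which is optimal up to the additive constant. Fixed design regret $\log T-\gamma\log\log T+O(1)$ implies sequential regret $O(T^{1/(1+\gamma)})$ for $\gamma>1$ and $O(T^{1-\gamma/2})$ for $0<\gamma<1$, both optimal up to constant factors. In every case noisy thresholds are extremal. Along the way we prove a chaining bound for log-loss that removes the polylogarithmic factors from the best known nonparametric rates.**

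## I. Introduction

Wu, Heidari, Grama and Szpankowski [1] compared the minimax regret $r_T^*$ of a learner who knows all features in advance with the regret $r_T^a$ of a learner who receives them one at a time. They showed that $r_T^*\le r_T^a$, and that under log-loss the threshold functions have $r_T^*=\log(T+1)$ while $r_T^a$ is linear. They also remarked that $r_T^*=O(\log T)$ is compatible with essentially any larger growth of $r_T^a$.

This suggests that an upper bound on $r_T^*$ alone says nothing about $r_T^a$. We show that it says a great deal as soon as it falls below the value attained by thresholds.

*a) Regrets and Shtarkov Sums:* Let $\mathcal X$ be any set and $\mathcal H\subseteq[0,1]^{\mathcal X}$ any nonempty class. Write $h(1|x)=h(x)$ and $h(0|x)=1-h(x)$. Logarithms are natural, and $C$ denotes absolute constants that may change from line to line. The pointwise regret of predictions $\hat y_t\in(0,1)$ is their cumulative log-loss minus that of the best $h\in\mathcal H$.

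*Fixed Design:* The adversary announces $x^T$ first. The maximal minimax regret is $r_T^*=\log S_T^*$, where [2], [1]
$$S_T^*=\sup_{x^T}\sum_{y^T}\sup_{h\in\mathcal H}P_h(y^T),\qquad P_h(y^T)=\prod_{t=1}^T h(y_t|x_t).$$

*Sequential Design:* The adversary picks $x_t$ after round $t-1$. Then $r_T^a=\log S_T^a$, where $S_T^a$ is the same sum maximized over trees $x_t=\tau(y^{t-1})$ [3].

Both regrets are nondecreasing in $T$ and at most $T\log 2$.

*b) Earlier Work:* General bounds on $r_T^a$ use sequential covers [4]–[7]. The chaining bound of Jia, Polyanskiy and Rakhlin [7] uses square-root entropy and holds up to polylogarithmic factors. Sharp values of $r_T^*$ are known for particular models, such as logistic regression [8], [9]. For binary classification, the mistake bounds of the two designs are compared in [10], [11].

Closest to our question is the fact that classes of infinite Littlestone dimension contain arbitrarily many thresholds [12], with real-valued versions in [13], [14]. Such results suggest the qualitative part of Theorem 3(iv) below, but they do not give our rates. Indeed, for $\{0,1\}$-valued classes the intermediate regimes are empty, because an infinite class realizes at least $T+1$ patterns on some $T$ points. For specific noisy threshold models, the map $\alpha\mapsto\alpha/(1-\alpha)$ also relates the passive and active estimation exponents of Castro and Nowak [15].

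*c) Main Contributions:* We find the largest sequential regret compatible with a given fixed design regret.

| $r_T^*$, up to $O(1)$ | Largest possible $r_T^a$ |
|---|---|
| $\alpha\log T$, $0<\alpha<1$ | $\frac{\alpha}{1-\alpha}\log T+O(1)$ |
| $\log T-(\log T)^\beta$, $0<\beta<1$ | $(1+o(1))(\log T)^{1/\beta}$ |
| $\log T-\gamma\log\log T$, $\gamma>1$ | $\Theta(T^{1/(1+\gamma)})$ |
| $\log T-\gamma\log\log T$, $0<\gamma<1$ | $\Theta(T^{1-\gamma/2})$ |
| $\log T$ | $\Theta(T)$, by [1] |

At $\gamma=1$ the order lies between $\sqrt T$ and $\sqrt T\log T$, and we do not close this gap. Section II states the results and Section III proves them.

## II. Main Results

We give two general bounds, then their consequences, and then the extremal classes. Define
$$\nu(T)=\min\{K\in\mathbb N:\ r^*_{KT}\le\log K\},$$
with $\mathbb N=\{1,2,\dots\}$ and $\min\emptyset=\infty$. This function depends only on the fixed design regrets.

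**Theorem 1.** *For every class $\mathcal H$ and every $T$,*
$$r_T^a\le C+\sup_{s\in\mathbb N}\big\{\log\nu(sT)-s^{1/6}\big\}.$$

For example, if $r_T^*=\log\log T+O(1)$, then $\nu(T)=O(\log T)$, and hence $r_T^a=r_T^*+O(1)$.

Theorem 1 is suited to small regrets. For polynomial regrets we need a second bound. Put $\theta_h(x)=\arcsin\sqrt{h(x)}\in[0,\pi/2]$.

For nonempty $A\subseteq\mathcal H$, let $\mathrm{fat}_\epsilon(A)$ be the sequential fat-shattering dimension [4] of $\{\theta_h:h\in A\}$. This is the largest depth of a complete binary tree whose internal nodes carry pairs $(x,s)$ and whose leaves carry members of $A$, such that $\theta_h(x)\le s$ for all leaves on the left of the node and $\theta_h(x)\ge s+\epsilon$ for all leaves on its right. Set
$$\Phi_\epsilon(A)=\sum_{i\ge0}\mathrm{fat}_{2^i\epsilon}(A),\qquad \Gamma(\lambda)=\inf_{\epsilon>0}\{\lambda\epsilon^2+\Phi_\epsilon(\mathcal H)\}.$$

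**Theorem 2.** *For every class $\mathcal H$, every $T$ and every $\epsilon>0$,*
$$r_T^a\le C\sum_{j\ge0}2^{-j}\min\{T,\Gamma(4^jT)\},\tag{1}$$
$$\mathrm{fat}_\epsilon(\mathcal H)\le\log_2\big(2\nu(8\lceil4/\epsilon^2\rceil)\big).\tag{2}$$

If $\mathrm{fat}_\epsilon(\mathcal H)=O(\epsilon^{-p})$, then (1) gives $O(T^{p/(p+2)})$ for $0<p<2$ and $O(T^{1-1/p})$ for $p>2$. In [7] these rates are obtained up to polylogarithmic factors, under the corresponding entropy condition. The experts in (1) need not be bounded away from $0$ and $1$.

**Theorem 3.** *Let $\mathcal H$ be any class, and let $0<\alpha,\beta<1$ and $\gamma>0$.*

*(i) If $r_T^*\le\alpha\log T+O(1)$, then $r_T^a\le\frac{\alpha}{1-\alpha}\log T+O(1)$.*

*(ii) If $r_T^*\le\log T-(\log T)^\beta+O(1)$, then $r_T^a\le(1+o(1))(\log T)^{1/\beta}$.*

*(iii) If $r_T^*\le\log T-\gamma\log\log T+O(1)$, then*
$$r_T^a=\begin{cases}O(T^{1/(1+\gamma)}),&\gamma>1,\\ O(\sqrt T\log T),&\gamma=1,\\ O(T^{1-\gamma/2}),&\gamma<1.\end{cases}$$

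*(iv) If $\rho=\liminf_T S_T^*/T$, then $\limsup_T r_T^a/T\le C\sqrt\rho$. In particular, $r_T^a=o(T)$ whenever $r_T^*-\log T$ is unbounded below.*

Problem 1 of [1] asks for conditions under which $r_T^a\asymp r_T^*$. Part (i) gives one that involves only the fixed design: $c\log T\le r_T^*\le(1-c)\log T$ for some $c>0$ and all large $T$.

For the converse, let $\mathcal X$ be the dyadic rationals in $(0,1)$. Say that $x$ has *level* $l(x)=l$ if it is an odd multiple of $2^{-l}$. Given $\frac14\ge\epsilon_1\ge\epsilon_2\ge\dots>0$, define the *noisy thresholds*
$$h_a(x)=\tfrac12+\epsilon_{l(x)}1\{x\ge a\},\qquad a\in[0,1].$$

**Theorem 4.** *In each of (i)–(iii), and for each value of the parameter, some class of noisy thresholds meets the hypothesis with equality and satisfies, respectively,*
$$r_T^a\ge\tfrac{\alpha}{1-\alpha}\log T-O(1),\qquad r_T^a\ge(1-o(1))(\log T)^{1/\beta},\qquad r_T^a=\Omega\big(T^{1/(1+\gamma)}+T^{1-\gamma/2}\big).$$
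*For constant $\epsilon_l=\epsilon$ we have $\rho\le C\epsilon^2$ and $r_T^a\ge T\log(1+\epsilon)$, so (iv) is also tight up to a constant factor.*

**Problem 1** (Open Problem)**.** *Does $r_T^*\le\log T-\log\log T+O(1)$ imply $r_T^a=O(\sqrt T)$?*

## III. Proof of the Main Results

We use two elementary facts throughout. If $u=|\theta_h(x)-\theta_g(x)|$, then
$$\big|\sqrt{h(y|x)}-\sqrt{g(y|x)}\big|\le u,\qquad \sum_y\sqrt{h(y|x)g(y|x)}=\cos u\le e^{-u^2/2}.\tag{3}$$

### A. Proof of Theorem 1

The first lemma is a form of the classical cutoff rate bound.

**Lemma 1.** *For every finite nonempty $G\subseteq\mathcal H$ and every $x^n$,*
$$S_n^*\ge |G|^2\Big/\sum_{g,g'\in G}\exp\Big(-\tfrac12\sum_{t=1}^n(\theta_g(x_t)-\theta_{g'}(x_t))^2\Big).$$

*Proof:* We have $|G|=\sum_y\sum_gP_g(y)\le\sum_y\sqrt{\max_gP_g(y)}\sum_g\sqrt{P_g(y)}$. Apply Cauchy–Schwarz, expand the square, and use (3). ■

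Let $d(g,g')=\sup_x|\theta_g(x)-\theta_{g'}(x)|$. Ordinary packings in this metric would lose a logarithmic factor, so we use a softer notion. For $\lambda\in\mathbb N$, call a finite $G\subseteq\mathcal H$ *$\lambda$-sparse* if
$$\sum_{g,g'\in G}e^{-\lambda d(g,g')^2}\le3|G|.$$

The next proof uses the exchange argument for Kiefer–Wolfowitz designs [16], [17].

**Lemma 2.** *Every $\lambda$-sparse set has fewer than $4\nu(16\lambda)$ elements.*

*Proof:* By averaging the off-diagonal terms over random subsets, a sparse set has sparse subsets of every smaller size. So suppose that $G$ is sparse and $|G|=N=4\nu(16\lambda)$.

Choose a finite $X_0\subseteq\mathcal X$ containing, for each pair in $G$, a point where $(\theta_g-\theta_{g'})^2\ge\frac23d(g,g')^2$. Put $v_x=(\theta_g(x))_{g\in G}$ and work in the span of $\{v_x:x\in X_0\}$, whose dimension is at most $N$. Let $n=4N\lambda$, and choose $x^n\in X_0^n$ to maximize the determinant of $M=\sum_tv_{x_t}v_{x_t}^\top$ on this span. The maximum is positive.

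Write $\ell(x)=v_x^\top M^{-1}v_x$. Since $\sum_t\ell(x_t)\le N$, some $t$ has $\ell(x_t)\le1/(4\lambda)$. Replacing this $x_t$ by $x\in X_0$ multiplies the determinant by
$$(1-\ell(x_t))(1+\ell(x))+(v_x^\top M^{-1}v_{x_t})^2,$$
which must be at most $1$. Hence $\ell(x)\le1/(3\lambda)$ on $X_0$.

Cauchy–Schwarz gives $\langle w,v_x\rangle^2\le\ell(x)\sum_t\langle w,v_{x_t}\rangle^2$ for every $w\in\mathbb R^G$. Taking $w=e_g-e_{g'}$, we obtain
$$\sum_t(\theta_g(x_t)-\theta_{g'}(x_t))^2\ge2\lambda d(g,g')^2.$$
By Lemma 1, $S_n^*\ge N/3>\nu(16\lambda)$. As $n=16\lambda\,\nu(16\lambda)$, this contradicts the definition of $\nu$. ■

Now fix a tree of depth $T$, and write $\|F\|=\sum_{y^T}F(y^T)$. We smooth the experts additively, as in [6]. For $\sigma>0$ let
$$U_{g,\sigma}(y^T)=\prod_t\big(g(y_t|x_t)+\sigma\big),\qquad\text{so that }\|U_{g,\sigma}\|\le e^{2\sigma T}.$$

**Lemma 3.** *If $q\ge2$, $d(g,h)\le\delta$ and $\sigma\ge\sigma'+q\delta^2$, then*
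$$\|U_{h,\sigma'}^q\,U_{g,\sigma}^{1-q}\|\le\exp\big(T(2\sigma+14q^2\delta^2)\big).$$

*Proof:* At a node $x$, put $p=g(y|x)$, $p'=h(y|x)$ and $u=p+\sigma$. By (3), $p'\le(\sqrt p+\delta)^2\le\frac q{q-1}p+q\delta^2$. Therefore
$$\frac{p'+\sigma'}{u}\le1+z,\qquad z=\min\Big\{\frac{p'-p}{u},\frac1{q-1}\Big\}.$$
Taylor's theorem gives $(1+z)^q\le1+qz+\frac e2q^2z^2$. Also $(p'-p)^2\le\delta^2(2\sqrt p+\delta)^2\le5\delta^2u$. Thus
$$(p'+\sigma')^qu^{1-q}\le u+q(p'-p)+7q^2\delta^2.$$
The sum over $y$ is at most $1+2\sigma+14q^2\delta^2$. Apply this at every node, starting from the leaves. ■

Let $R$ be the supremum in Theorem 1, which we may assume finite. For $k\in\{4,8,16,\dots\}$, let $\lambda_k=k^5T$ and let $G_k$ be a $\lambda_k$-sparse set of maximum size. By Lemma 2,
$$|G_k|\le4\exp(R+2k^{5/6}).\tag{4}$$
No expert can be added to $G_k$ without destroying sparsity, so
$$\sum_{g\in G_k}e^{-\lambda_kd(h,g)^2}\ge1\quad\text{for all }h\in\mathcal H.\tag{5}$$

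With $\sigma(k,m)=2m/(k^3T)$, define
$$F_k=\max_{g\in G_k}U_{g,\sigma(k,k)},\qquad W_k=\sum_{g\in G_k}\sum_{m\ge k}e^{1-m+m/k}\,U_{g,\sigma(k,m)},$$
and let $V=e^{1/k}F_k+W_k$. Since $\|U_{g,\sigma(k,m)}\|\le e^{4m/k^3}$, summing a geometric series gives $\|W_k\|\le e^{3-k}|G_k|$.

Fix $h\in G_{2k}$, and put $U=U_{h,\sigma(2k,2k)}$ and $q=k^2$. We claim that
$$\|U^qV^{1-q}\|\le e^{16-k}.\tag{6}$$
Let $m_g=\lceil\lambda_kd(h,g)^2\rceil$ for $g\in G_k$. For $m\ge\max\{k,m_g\}$, Lemma 3 with $\delta^2=m/\lambda_k$ gives
$$\|U^qU_{g,\sigma(k,m)}^{1-q}\|\le e^{15m/k}.$$

If some $m_g\le k$, use $V\ge e^{1/k}U_{g,\sigma(k,k)}$. This gives the bound $e^{15-(k^2-1)/k}\le e^{16-k}$.

Otherwise, let $w_g$ be probability weights proportional to $e^{-\lambda_kd(h,g)^2}$. By (5), $w_g\le e^{1-m_g}$, and so $V\ge\sum_gw_ge^{m_g/k}U_{g,\sigma(k,m_g)}$. Convexity of $v\mapsto v^{1-q}$ then yields
$$\|U^qV^{1-q}\|\le\sum_gw_ge^{(16-k^2)m_g/k}\le e^{16-k^2}.$$
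This proves (6).

Since $U\le V+U^qV^{1-q}$ pointwise, we conclude that
$$\|F_{2k}\|\le e^{1/k}\|F_k\|+e^{3-k}|G_k|+e^{16-k}|G_{2k}|.$$
Here $\|F_4\|\le e^{1/4}|G_4|$, and the factors $e^{1/k}$ have product $e^{1/2}$. Hence (4) gives $\sup_k\|F_k\|\le Ce^R$.

Finally, by (4) and (5), every $h$ satisfies $d(h,G_k)^2\le\lambda_k^{-1}\log|G_k|\to0$. Therefore $\sup_hP_h\le\liminf_kF_k$ pointwise, and the Shtarkov sum of the tree is at most $Ce^R$. ■

### B. Proof of Theorem 2

**Lemma 4.** *If $\mathrm{fat}_\epsilon(\mathcal H)\ge D$ and $m=\lceil4/\epsilon^2\rceil$, then $S^*_{m2^{D+1}}>2^{D-1}$.*

*Proof:* In a shattered tree of depth $D$, take $im$ copies of the feature of each node that has $2^i$ leaves below it. This design has length $m\sum_{i=1}^Di2^{D-i}\le m2^{D+1}$. Apply Lemma 1 to the leaves. Two leaves that separate at such a node contribute at most $e^{-2i}$. So each row of the double sum is at most $1+\sum_{i\ge1}2^{i-1}e^{-2i}<2$. ■

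Suppose $K=\nu(8m)$ is finite, and choose $D$ with $2K\le2^D<4K$. If $\mathrm{fat}_\epsilon(\mathcal H)\ge D$, then $S^*_{8mK}>K$, which is impossible. This proves (2).

For (1), we approximate the best expert using a version space that is updated at random times. This idea comes from the fractional covers of [18], [19]. Our update rate depends on how unlikely the observed label was, which lets us handle probabilities near $0$ and $1$ without logarithmic losses.

**Lemma 5.** *For every finite nonempty $A\subseteq\mathcal H$, every $\epsilon>0$ and every $x$, there is $s\in[0,\pi/2]$ with the following property. For each $i\ge0$ and each sign, the set*
$$A'=\{h\in A:\ \pm(\theta_h(x)-s)\ge2^i\epsilon\}$$
*is empty or satisfies $\Phi_\epsilon(A')\le\Phi_\epsilon(A)-(i+1)/2$.*

*Proof:* Put $\Phi_\epsilon(\emptyset)=-1$. Write $A_{\le s}=\{h\in A:\theta_h(x)\le s\}$, and similarly for the other inequalities. Let $s$ be the least of the values $\theta_h(x)$, $h\in A$, for which $\Phi_\epsilon(A_{\le s})\ge\Phi_\epsilon(A_{>s})$. By minimality, also $\Phi_\epsilon(A_{\ge s})\ge\Phi_\epsilon(A_{<s})$.

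Take the plus sign and suppose $A'\ne\emptyset$. The sets $A'$ and $A_{\le s}$ are separated at $x$ by $2^i\epsilon$. So for each $0\le l\le i$, one of them has smaller $\mathrm{fat}_{2^l\epsilon}$ than $A$. Hence
$$2\Phi_\epsilon(A')\le\Phi_\epsilon(A')+\Phi_\epsilon(A_{\le s})\le2\Phi_\epsilon(A)-(i+1).$$
The minus sign is symmetric. ■

Fix a tree, an expert $h_y$ for each $y\in\{0,1\}^T$, and a law $Q$ of full support on $\{0,1\}^T$. Let $Y\sim Q$, and let $x_t$ be the features along $Y$. Let $Q_t(\cdot)$ be the conditional law of $Y_t$ given $Y^{t-1}$. Note that $\mathbb E[1/Q_t(Y_t)]=2$.

**Lemma 6.** *Let $\epsilon,\kappa>0$, and suppose $\Lambda=\Phi_\epsilon(\mathcal H)+T\kappa^2\epsilon^2$ is finite. There are random messages $M^T$, estimates $s_t\in[0,\pi/2]$ determined by $(Y^{t-1},M^{t-1})$, and probability kernels $\pi_t(\cdot|Y^t)$ such that, with $\Delta_t=|\theta_{h_Y}(x_t)-s_t|$,*
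$$\mathbb E\sum_t\min\Big\{1,\frac{\kappa^2\Delta_t^2}{Q_t(Y_t)}\Big\}\Big(1+\log^+\frac{\Delta_t}\epsilon\Big)\le4\Lambda,\tag{7}$$
$$\mathbb E\log\frac{\Pr(M^T|Y)}{\prod_t\pi_t(M_t|Y^t)}\le8\Lambda.\tag{8}$$

*Proof:* Start with $A=\{h_y:y\in\{0,1\}^T\}$. In round $t$, take $s_t$ from Lemma 5 for the current $A$ and $x_t$. If $\Delta_t<\epsilon$, put $M_t=0$. Otherwise let $2^{i_t}\epsilon\le\Delta_t<2^{i_t+1}\epsilon$. With probability
$$a_t=\min\{1,\kappa^2\Delta_t^2/Q_t(Y_t)\},$$
let $M_t$ consist of $i_t$ and the sign of $\theta_{h_Y}(x_t)-s_t$, and replace $A$ by the corresponding $A'$. With the remaining probability put $M_t=0$.

The set $A$ always contains $h_Y$. By Lemma 5, the sum of $i_t+1$ over the nonzero messages is at most $2\Phi_\epsilon(\mathcal H)$. Since $1+\log(\Delta_t/\epsilon)\le2(i_t+1)$, the rounds with $\Delta_t\ge\epsilon$ contribute at most $4\Phi_\epsilon(\mathcal H)$ to (7). The other rounds contribute at most $2T\kappa^2\epsilon^2$.

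For (8), let $b_t=\frac12\min\{1,\kappa^2\epsilon^2/Q_t(Y_t)\}$, and set $\pi_t(0)=1-b_t$ and $\pi_t(i,\pm)=b_t2^{-i-2}$. As $a_t\le2\cdot4^{i_t+1}b_t$, a nonzero message adds at most $\log2^{3i_t+5}\le4(i_t+1)$ to the logarithm. A zero message adds at most $-\log(1-b_t)\le2b_t$. The expected total is at most $8\Phi_\epsilon(\mathcal H)+2T\kappa^2\epsilon^2$. ■

Fix $J\ge0$. For $0\le j\le J$, apply Lemma 6 with $\kappa=2^j$ and any scale $\eta_j$ for which $\Lambda_j=\Phi_{\eta_j}(\mathcal H)+4^jT\eta_j^2$ is finite. Make the levels conditionally independent given $Y$. Denote their estimates and errors by $s_t^j$ and $\Delta_t^j$.

Suppose $u_t:\{0,1\}\to\mathbb R$ is determined by $Y^{t-1}$ and the earlier messages of the levels in a set $I$. Then
$$\mathbb E\sum_t\Big[u_t(Y_t)-\log\sum_yQ_t(y)e^{u_t(y)}\Big]\le8\sum_{j\in I}\Lambda_j.\tag{9}$$
To see this, consider the reference law that draws $Y_t$ from $Q_t$ and then draws the messages of these levels from their kernels $\pi_t$. Set $u_t=0$ on histories that cannot occur under the true law. Under the reference law, the exponential of the sum in (9) has mean one. By (8), the divergence of the true law from the reference law is at most the right side of (9). The Donsker–Varadhan inequality now gives (9).

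Let $g_t^j$ be the Bernoulli law with mean $\sin^2s_t^j$. As functions of $y\in\{0,1\}$, define
$$\xi_t=\sqrt{h_Y(\cdot|x_t)/Q_t},\quad \xi_t^j=\sqrt{g_t^j/Q_t},\quad f_t=\log\frac{1+\xi_t}2,\quad f_t^j=\log\frac{1+\xi_t^j}2.$$
For arbitrary random functions $u_t$, write
$$\mathsf A[u]=\mathbb E\sum_tu_t(Y_t),\qquad\mathsf B[u]=\mathbb E\sum_t\sum_yQ_t(y)u_t(y).$$
We will show that
$$\mathsf A[f]\le C\Big(2^{-J}T+\sum_{j=0}^J2^{-j}\Lambda_j\Big).\tag{10}$$

*Approximation errors.* By (3),
$$e_t^j:=|f_t-f_t^j|\le\log\big(1+\Delta_t^j/\sqrt{Q_t}\big).$$
Put $N_t^j=\min\{1,4^j(e_t^j)^2\}$. Then $\sum_yQ_t(y)N_t^j(y)\le2\min\{1,4^j(\Delta_t^j)^2\}$. So (7) and $\Delta_t^0\le\pi/2$ give
$$\mathsf A[N^j]\le4\Lambda_j,\qquad\mathsf B[N^j]\le8\Lambda_j,\qquad\mathbb E\sum_t(\Delta_t^0)^2\le10\Lambda_0.\tag{11}$$

Let $\bar e_t=e_t^0\,1\{e_t^0>1\}$. Where $\bar e_t\neq0$, we have $(\Delta_t^0)^2>Q_t$ and
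$$\bar e_t\le1+\log^+(\Delta_t^0/\eta_0)+\eta_0^2/Q_t.$$
Also $\bar e_t\le(\Delta_t^0)^2/Q_t$ everywhere. Hence (7) and (11) give
$$\mathsf A[\bar e]\le6\Lambda_0,\qquad\mathsf B[\bar e]\le20\Lambda_0.\tag{12}$$

*The coarsest level.* Let $H_t^2=\sum_yQ_t(\xi_t^0-1)^2$. Then $\sum_yQ_te^{f_t^0}=1-H_t^2/4$, so (9) gives
$$\mathsf A[f^0]\le8\Lambda_0-\tfrac14\mathbb E\sum_tH_t^2.$$
The function $\log\frac{1+\xi}2-\frac{\xi^2}4$ is concave on $[0,\infty)$, and its derivative has absolute value at most $|1-\xi|$. Moreover $\sum_yQ_t\xi_t^2=\sum_yQ_t(\xi_t^0)^2=1$, and $\sum_yQ_t(\xi_t-\xi_t^0)^2=2-2\cos\Delta_t^0\le(\Delta_t^0)^2$. Therefore
$$\sum_yQ_t(f_t-f_t^0)\le\sum_yQ_t|1-\xi_t^0|\,|\xi_t-\xi_t^0|\le\tfrac14H_t^2+(\Delta_t^0)^2.$$
The terms $H_t^2$ cancel, and (11) gives
$$\mathsf A[f^0]+\mathsf B[f-f^0]\le18\Lambda_0.\tag{13}$$

*The links.* We truncate the links in the manner of Ossiander [20]. For $j<J$, let $D_t^j$ be $f_t^{j+1}-f_t^j$ clipped to $[-2^{1-j},2^{1-j}]$. The function $u=2^{j-1}D^j$ satisfies $|u|\le1$ and $u^2\le N^j+N^{j+1}$. Using $e^u\le1+u+u^2$ in (9), and then (11), we obtain
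$$\mathsf A[D^j]-\mathsf B[D^j]\le32\cdot2^{-j}(\Lambda_j+\Lambda_{j+1}).\tag{14}$$

*The remainder.* Let $\zeta=f-f^0-\sum_{j<J}D^j$. We claim that, pointwise,
$$|\zeta|\le2^{-J}+\bar e+10\sum_{j=0}^J2^{-j}N^j.\tag{15}$$
If $e^j\le2^{-j}$ for all $j$, then no link is clipped and $\zeta=f-f^J$. Otherwise let $j$ be the first index with $e^j>2^{-j}$, so that $N^j=1$. If $j=0$, then $|\zeta|\le\bar e+4$. If $j\ge1$, then $\zeta=f-f^{j-1}-\sum_{l\ge j-1}D^l$, and so $|\zeta|\le10\cdot2^{-j}$. This proves (15).

Now write
$$\mathsf A[f]=\mathsf A[f^0]+\mathsf B[f-f^0]+\sum_{j<J}(\mathsf A-\mathsf B)[D^j]+(\mathsf A-\mathsf B)[\zeta].$$
The bounds (11)–(15) give (10).

It remains to pass to the Shtarkov sum. Let $Z=\sum_yP_{h_y}(y)$, which we may assume positive, and take
$$Q(y)=(1-\delta)P_{h_y}(y)/Z+\delta2^{-T}.$$
Since $\log\xi^2\le4\log\frac{1+\xi}2$, on each path $y$ we have $4\sum_tf_t(y_t)\ge\log(P_{h_y}(y)/Q(y))$. If $P_{h_y}(y)>0$, the right side tends to $\log Z$ as $\delta\to0$. The other paths have total mass at most $\delta$, and $f_t\ge-\log2$ always. Thus $\log Z$ is at most four times the right side of (10).

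Taking the supremum over the experts $h_y$ and the tree, and the infimum over the scales, gives
$$r_T^a\le C\Big(2^{-J}T+\sum_{j=0}^J2^{-j}\Gamma(4^jT)\Big).$$
Let $J$ be the last index with $\Gamma(4^JT)\le T$. If no index qualifies, use $r_T^a\le T$. If all do, let $J\to\infty$. This proves (1). ■

### C. Proof of Theorem 3

Below, $A\ge1$ is a constant depending on the class.

(i) If $S_n^*\le An^\alpha$ for all $n$, then $\nu(T)\le\lceil(AT^\alpha)^{1/(1-\alpha)}\rceil$. Apply Theorem 1.

(ii) If $S_n^*\le An\,e^{-(\log n)^\beta}$, then $S_{KT}^*\le K$ as soon as $\log K\ge(\log (AT))^{1/\beta}$. So, for each $\delta>0$, there is a constant $A_\delta$ such that
$$\log\nu(sT)\le1+(1+\delta)(\log T)^{1/\beta}+A_\delta(\log (As))^{1/\beta}.$$
Apply Theorem 1, and then let $\delta\to0$.

(iii) If $S_n^*\le An/(\log n)^\gamma$ for $n\ge2$, then $\log\nu(T)\le1+(AT)^{1/\gamma}$. By (2), $\Phi_\epsilon(\mathcal H)=O(\epsilon^{-2/\gamma})$, and hence $\Gamma(\lambda)=O(\lambda^{1/(1+\gamma)})$. Splitting (1) at $2^j=T^{\gamma/2}$ gives
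$$r_T^a=O\Big(T^{1-\gamma/2}+T^{1/(1+\gamma)}\sum_{1\le2^j\le T^{\gamma/2}}2^{j(1-\gamma)/(1+\gamma)}\Big).$$
This yields the three cases.

(iv) The claim is trivial if $80\rho\ge1$. Otherwise take any $\epsilon$ with $80\rho<\epsilon^2\le1$, and let $m=\lceil4/\epsilon^2\rceil\le5/\epsilon^2$. Then $S_n^*\le n/(16m)$ for arbitrarily large $n$. Taking $K=\lfloor n/(8m)\rfloor$ shows that $\nu(8m)<\infty$, so $\Phi_\epsilon(\mathcal H)<\infty$ by (2). Dominated convergence in (1) now gives
$$\limsup_T r_T^a/T\le C\sum_{j\ge0}2^{-j}\min\{1,4^j\epsilon^2\}\le C\epsilon.$$
Let $\epsilon^2$ decrease to $80\rho$. ■

### D. Proof of Theorem 4

**Lemma 7.** *The noisy thresholds satisfy, for all $L\ge1$:*

*(a) $S_n^*\le2e^2(2^L+n\epsilon_L^2)$ for all $n$.*

*(b) $S_n^*>2^{L-1}$ whenever $n\ge10\cdot2^L/\epsilon_L^2$.*

*(c) $S_T^a\ge\prod_{l\le L}(2-e^{-m_l\epsilon_l^2/2})$ whenever $m_l\in\mathbb N$ and $\sum_{l\le L}m_l\le T$. Also $S_T^a\ge\prod_{l\le T}(1+\epsilon_l)$.*

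*Proof:* (a) Sort the design, breaking ties arbitrarily. Let $P_i$ be the law in which exactly the $i$ largest points carry their bias. Every expert induces one of these laws.

Divide the range of $a$ into $2^L$ dyadic intervals, closed on the right. Within one interval, the experts differ only at design points in its interior, and these have level greater than $L$. Split the corresponding range of $i$ into blocks of $\lceil\epsilon_L^{-2}\rceil$ consecutive indices, the last possibly shorter. There are at most $2^L+n\epsilon_L^2$ blocks in total.

In a block starting at $i_0$, the ratios $P_i/P_{i_0}$ form a martingale under $P_{i_0}$. Their second moments are at most $(1+4\epsilon_L^2)^{1/\epsilon_L^2}\le e^4$. By Doob's inequality, each block contributes at most $2e^2$ to the Shtarkov sum.

(b) The angles of $\frac12$ and $\frac12+\epsilon_l$ differ by at least $\epsilon_l$. Bisection therefore shows $\mathrm{fat}_{\epsilon_L}\ge L$, and Lemma 4 applies.

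(c) At stage $l$, the adversary presents the midpoint of its current dyadic interval $m_l$ times. The two halves of the interval induce two laws $P,P'$ on these labels. The adversary moves to the half that gives the observed labels the larger probability.

An interior point of the final interval attains all these maxima, so the Shtarkov sum is at least the product over stages of $\sum_y\max(P,P')$. By (3), each factor is at least $2-\sum_y\sqrt{PP'}\ge2-e^{-m_l\epsilon_l^2/2}$. For $m_l=1$ it equals $1+\epsilon_l$. ■

The statement about constant $\epsilon_l$ follows from (a) with $L=1$ and from (c).

For the other statements, let $\psi(n)$ be $n^\alpha$, $ne^{-(\log n)^\beta}$ or $n/(\log n)^\gamma$. For large real $n$, the function $\psi(n)$ increases to infinity and $\psi(n)/n$ decreases to zero. For large $L$ define
$$n_L=\psi^{-1}(2^L),\qquad\epsilon_L^2=2^L/n_L,$$
and put $\epsilon_L=\frac14$ for the finitely many remaining $L$.

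For $n_{L-1}<n\le n_L$, part (a) gives $S_n^*\le8e^2\psi(n)$. For $10n_L\le n<10n_{L+1}$, part (b) gives $S_n^*\ge\psi(n)/40$. Hence $r_n^*=\log\psi(n)+O(1)$, as required.

In cases (i) and (ii), use (c) with $m_l=\lceil2(L-l+1)\epsilon_l^{-2}\rceil$. The product is at least $2^L(1-\frac12\sum_{i\ge1}e^{-i})\ge2^{L-1}$. In case (i), $\epsilon_l^{-2}$ grows geometrically, so
$$\sum_{l\le L}m_l=O(2^{L(1-\alpha)/\alpha}).$$
In case (ii), $\sum_{l\le L}m_l=O(L^2\epsilon_L^{-2})$ and $\log\epsilon_L^{-2}\sim(L\log2)^\beta$. In both cases, the largest $L$ with $\sum_{l\le L}m_l\le T$ gives the stated lower bound.

In case (iii), $\epsilon_l^{-2}\asymp l^\gamma$. Taking $m_l=\lceil2\epsilon_l^{-2}\rceil$ gives regret at least $L\log(2-1/e)$ in $O(L^{1+\gamma})$ rounds, so $r_T^a=\Omega(T^{1/(1+\gamma)})$. The second bound in (c) gives $r_T^a\ge T\log(1+\epsilon_T)=\Omega(T^{1-\gamma/2})$. ■
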